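\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Hardness for Minimax Chamberlin-Courant Elections in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Euclidean election, voters and candidates are points of $\mathbb{R}^d$, and each voter ranks the candidates by distance. The minimax Chamberlin-Courant rule selects $k$ candidates so as to minimize the worst rank that a voter gives to its best representative. Sonar, Suri and Xue proved that this problem is NP-hard for every $d\ge2$, even when the voters and the candidates are the same points. When the two sets may differ, they also proved it NP-hard to approximate within a factor $m^{1-\epsilon}$, for $m$ candidates and any fixed $\epsilon>0$. We give a short proof of both theorems. We draw an instance of planar vertex cover on the grid and place extra points in a direction that each vertex leaves unused. The voters' top choices then express the covering constraints directly. The same construction gives the two other hardness theorems of their paper.
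\end{abstract}

\section{Introduction}

A multiwinner election turns the rankings submitted by voters into a committee of a prescribed size $k$. Under the rule of \citet{cc}, each voter is represented by the committee member it ranks highest, and that rank measures its dissatisfaction. The \emph{minimax} version of the rule asks for a committee that makes the largest dissatisfaction as small as possible.

\citet{ssx} showed that this problem is intractable even when the rankings come from distances in the plane. Their reduction starts from planar monotone 3-SAT. It reshapes a drawing of the formula and installs gadgets for the variables, the clauses and the unit pieces of wire between them. The analysis shows that a good committee has exactly one member in each variable and piece gadget, and then follows these choices along the wires. For inapproximability, the gadgets are adjusted and analyzed again.

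We give a proof in which no choice has to be followed from one gadget to another. A vertex of degree at most three in a grid drawing has an unused direction. A point moved slightly from the vertex in that direction gets \emph{farther} from the midpoints of all incident edges. So we can put candidates very close to a vertex without disturbing the top choices of voters located at midpoints. Three such points per vertex give hardness with identical voters and candidates, and many such points give inapproximability.

\subsection{Our Results}

We reprove the four hardness theorems of \citet{ssx}, whose numbers below refer to the arXiv version. All hold in every dimension $d\ge2$.

\begin{enumerate}
\item The minimax committee problem is NP-hard even if the voter and candidate sets are identical (their Theorem~1, our Theorem~\ref{thm:hard}). This is our main target. We show that deciding whether score $3$ is attainable is already hard; their proof uses score $4$.

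\item If the two sets may differ, then for every fixed $\epsilon>0$ it is NP-hard to approximate the score within $m^{1-\epsilon}$, where $m$ is the number of candidates (their Theorem~2, our Theorem~\ref{thm:gap}). A constant number of extra seats does not help (their Theorem~8, our Theorem~\ref{thm:seats}).

\item If the two sets may differ, then for $1\le\delta<2$ it is NP-hard to find a $\delta$-optimal committee, a relaxation defined in Section~\ref{sec:delta} (their Theorem~10, our Theorem~\ref{thm:delta}).
\end{enumerate}

The proofs use two classical facts about planar graphs, stated in Section~\ref{sec:prelim}. Neither concerns rankings or nearest neighbors. Together they play the role that planar monotone 3-SAT, with its given rectilinear layout, plays in the original proof. We do not revisit the approximation algorithms of \citet{ssx}.

\section{Related Work}

\citet{bsu} proved the minimax rule NP-hard for unrestricted rankings. For the Euclidean statements above, the only earlier proofs we know are those of \citet{ssx}, who later adapted their 3-SAT construction to fault-tolerant committees \citep{ssx2}. We keep two of their ideas: a tight cluster of voters forces a committee member, and padding with many candidates widens a gap in ranks.

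The first step of our reduction is standard. The effect of double subdivision on vertex cover goes back to \citet{poljak}. \citet{fg} replace the edges of a planar graph of maximum degree three by odd paths to prove hardness of distance-based clustering. \citet{ccj} subdivide grid drawings to prove hardness on unit disk graphs; see \citet{kfnr} for related results on Gabriel graphs. Placing candidates at the vertices and voters on the edges of a drawn graph is also a known device, used by \citet{gbsf} for approval elections in the plane.

These ideas already give plain NP-hardness when voters and candidates may differ. Our contribution is the use of the free direction (Lemma~\ref{lem:tail}), which supplies both the case of identical sets and the gap in ranks.

\section{Preliminaries}
\label{sec:prelim}

A \emph{Euclidean election} $E=(\C,V)$ consists of candidates $\C$ and voters $V$, given as points of $\mathbb{R}^d$. Each voter $v$ orders $\C$ by increasing distance from $v$, and $\sigma_v(c)\in\{1,\dots,|\C|\}$ is the position of $c$ in this order. Our arguments are valid however ties are broken. The \emph{score} of a committee $T\subseteq\C$ is
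\[
\sigma(T)=\max_{v\in V}\ \min_{c\in T}\ \sigma_v(c).
\]
Thus $\sigma(T)\le s$ means that $T$ contains one of the top $s$ choices of every voter. Given $E$ and $k$, the \emph{Euclidean minimax committee} problem asks for a size-$k$ committee of minimum score, and we write $\sigma^\star$ for that score. Since the plane embeds isometrically in $\mathbb{R}^d$ for $d\ge2$, it suffices to prove hardness for $d=2$.

A \emph{vertex cover} of a graph $G$ is a set of vertices meeting every edge, and $\tau(G)$ is the least size of such a set.

\begin{fact}[\citealp{gj}]\label{fact:vc}
Given a planar graph $G$ of maximum degree at most $3$ and an integer $t_0$, it is NP-hard to decide whether $\tau(G)\le t_0$.
\end{fact}

\begin{fact}[\citealp{valiant,tt}]\label{fact:draw}
A planar graph of maximum degree at most $4$ can be drawn, in polynomial time, on an integer grid of polynomial size, so that the vertices are distinct grid points and the edges are paths along grid lines whose interiors avoid all vertices and all other edges.
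\end{fact}

\section{Hardness Results}

We first move vertex cover onto the grid and attach a short segment to each vertex. All our elections are then placed on this one drawing.

\paragraph{Orthogonal embedding.}
For a segment $e$, let $|e|$ be its length and $p_e$ its midpoint.

\begin{lemma}\label{lem:grid}
Given a graph $H=(U,F)$ and an integer $1\le t\le|U|$, it is NP-hard to decide whether $\tau(H)\le t$, even when $H$ has maximum degree at most $3$, $U\subset\mathbb{Z}^2$, and each edge $e$ is a horizontal or vertical segment of length $1$ or $2$ such that
\begin{enumerate}
\item[(a)] every vertex other than the endpoints of $e$ is at distance at least $|e|$ from $p_e$;
\item[(b)] the midpoint of every other edge is at distance more than $|e|/2$ from $p_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $(G,t_0)$ as in Fact~\ref{fact:vc}; we may assume that $G$ has an edge and that $1\le t_0\le|V(G)|$. Draw $G$ by Fact~\ref{fact:draw} and scale the drawing by $4$. Each edge becomes a path made of sides of $4\times4$ grid cells. Turn every integer point of the drawing into a vertex, \emph{except} the center of one side on each path, and call the resulting subdivision $H$. A path made of $\ell$ sides receives $4\ell-2$ new vertices, which is an even number.

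Replacing an edge $uw$ by a path $uxyw$ raises $\tau$ by exactly one. Indeed, an old cover contains $u$, say, and extends by adding $y$. Conversely, a new cover contains $x$ or $y$. If it contains both, replace them by $u$. If it contains only one, say $x$, then it contains $w$ and we can drop $x$. Hence, with $2s$ new vertices in total and $t=t_0+s$, we have $\tau(H)\le t$ if and only if $\tau(G)\le t_0$.

It remains to check (a) and (b). If $|e|=1$, then every integer point other than the endpoints of $e$ is at distance at least $\sqrt5/2$ from $p_e$. This covers the other vertices and the midpoints of edges of length $2$. The midpoints of other unit edges are at distance at least $\sqrt2/2$. If $|e|=2$, then $p_e$ is the center of a side, and the open disk of radius $2$ about $p_e$ meets the drawing only in the interior of that side. The only vertices there are the endpoints of $e$, and the two other midpoints there are at distance $3/2$.
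\end{proof}

From now on, $(H,t)$ is an instance as in Lemma~\ref{lem:grid}.

\paragraph{Tails.}
Each vertex $u$ has degree at most $3$, so we can choose a direction $z_u\in\{(\pm1,0),(0,\pm1)\}$ in which no edge leaves $u$. The \emph{tail} of $u$ is the segment $\{u+\lambda z_u: 0<\lambda\le0.1\}$; see Figure~\ref{fig}. The vertices and midpoints are distinct points of $(\frac12\mathbb{Z})^2$, so they are at least $1/2$ apart. In particular, the tails are disjoint and contain no vertex or midpoint.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.7]
\draw (-1,0)--(4,0) (0,0)--(0,1);
\foreach \x/\y in {-0.5/0,0.5/0,0/0.5}
  {\draw[dashed,gray] (\x,\y) circle (0.5);}
\draw[dotted,thick] (0,0)--(0,-1.15);
\foreach \x/\y in {-1/0,0/0,0/1,1/0,3/0,4/0}
  {\fill (\x,\y) circle (0.045);}
\foreach \x/\y in {-0.5/0,0.5/0,0/0.5,2/0,3.5/0}
  {\draw[fill=white] (\x,\y) circle (0.04);}
\foreach \y/\n in {-0.6/a,-0.8/b,-1.0/c}
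  {\fill (0,\y) circle (0.025); \node[right] at (0,\y) {$\n_u$};}
\node at (0.15,-0.12) {$u$};
\node[below right] at (1,0) {$w$};
\node[below] at (0.55,-0.02) {$p_{uw}$};
\end{tikzpicture}
\caption{Part of $H$, with vertices solid and midpoints hollow. The tail of $u$ (dotted, greatly enlarged) avoids the disks whose diameters are the edges at $u$. Other tails are omitted.}
\label{fig}
\end{figure}

\begin{lemma}\label{lem:tail}
Let $e=uw$ be an edge. Ordered by distance from $p_e$, the vertices and tail points fall into three strictly separated classes: first $u$ and $w$, then the tails of $u$ and $w$, then all other vertices and tails.
\end{lemma}

\begin{proof}
The endpoints are at distance $|e|/2$. The direction $z_u$ is perpendicular or opposite to $p_e-u$, so the points of the tail of $u$ are at distance more than $|e|/2$ and at most $|e|/2+0.1$. The same holds for $w$. By (a), all other vertices and tail points are at distance at least $|e|-0.1>|e|/2+0.1$.
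\end{proof}

\paragraph{The election.}
On the tail of each vertex $u$, mark the points $a_u,b_u,c_u$ at distances $0.03$, $0.04$, $0.05$ from $u$. Let $\C=V$ consist of all vertices, midpoints and marked points, and set $k=|U|+t$. The top three choices of the voters are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Voter & Top three choices\\
\midrule
$p_e$, where $e=uw$ & $\{p_e,u,w\}$\\
$u$ & $\{u,a_u,b_u\}$\\
$a_u$, $b_u$ or $c_u$ & $\{a_u,b_u,c_u\}$\\
\bottomrule
\end{tabular}
\end{center}
The first row follows from Lemma~\ref{lem:tail} and (b). For the other two, note that $u,a_u,b_u,c_u$ lie on a line at positions $0$, $0.03$, $0.04$, $0.05$, and that every other candidate is at least $0.4$ away from them.

We claim that some size-$k$ committee has score at most $3$ if and only if $\tau(H)\le t$.

\paragraph{The ``if'' part.}
Let $S$ be a vertex cover, padded to size exactly $t$. The committee $S\cup\{a_u:u\in U\}$ has size $k$ and meets every set in the table.

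\paragraph{The ``only if'' part.}
Let $T$ be a size-$k$ committee that meets every set in the table. It has a member in each of the $|U|$ disjoint sets $\{a_u,b_u,c_u\}$, so at most $t$ of its members are vertices or midpoints. These members meet $\{p_e,u,w\}$ for every edge $e=uw$. Replacing each midpoint among them by an endpoint of its edge gives a vertex cover of size at most $t$.

\medskip
The election has $4|U|+|F|$ points, all in $(\frac1{100}\mathbb{Z})^2$, and is built in polynomial time. This proves the main theorem.

\begin{theorem}\label{thm:hard}
For every $d\ge2$, the Euclidean minimax committee problem in $\mathbb{R}^d$ is NP-hard. Specifically, it is NP-hard to decide whether $\sigma^\star\le3$, even when $\C=V$ is a set of distinct points.
\end{theorem}

\noindent\textbf{Remark:}
For such elections, the threshold $3$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$. Score $1$ requires $T=\C$. A committee has score at most $2$ exactly when it is a vertex cover of the graph that joins each point to its second choice. Each component of that graph has no more edges than vertices, hence at most one cycle, so a minimum cover can be found in polynomial time.

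\medskip
To obtain a large gap, we keep only the voters at the midpoints and put more candidates on the tails.

\begin{theorem}\label{thm:gap}
Fix $d\ge2$ and $\epsilon>0$. When $\C$ and $V$ may differ, approximating the Euclidean minimax committee problem in $\mathbb{R}^d$ within a factor $|\C|^{1-\epsilon}$ is NP-hard.
\end{theorem}

\begin{proof}
Let $q=\lceil1/\epsilon\rceil$ and $M=|U|^q$. The voters are the midpoints, and $k=t$. Each vertex $u$ contributes a \emph{group} of $M$ candidates, namely $u+\frac{j}{10M}z_u$ for $0\le j<M$. This election has polynomial size, and $|\C|^{1-\epsilon}=|U|^{(q+1)(1-\epsilon)}\le M$.

Let $e=uw$ be an edge. By Lemma~\ref{lem:tail}, the top two choices of $p_e$ are $u$ and $w$, and its top $2M$ choices are the groups of $u$ and $w$. So every vertex cover is a committee of score at most $2$. Conversely, if $\sigma(T)\le2M$, then the vertices whose groups meet $T$ form a vertex cover. That is, for committees $T$ of any size,
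\begin{equation}\label{eq:gap}
\tau(H)\le k\ \Longrightarrow\ \sigma^\star\le2,
\qquad\qquad
\sigma(T)\le2M\ \Longrightarrow\ \tau(H)\le|T|.
\end{equation}
Hence a $|\C|^{1-\epsilon}$-approximation has score at most $2M$ if and only if $\tau(H)\le t$.
\end{proof}

\section{Hardness after Relaxing the Committee Size}

Taking several copies of $H$ absorbs any constant number of extra seats.

\begin{theorem}\label{thm:seats}
Fix $d\ge2$, $\epsilon>0$ and an integer $\alpha\ge0$. Given $k$ and a Euclidean election in $\mathbb{R}^d$, where $\C$ and $V$ may differ, it is NP-hard to find a committee with at most $k+\alpha$ members and score at most $|\C|^{1-\epsilon}\sigma^\star$. Here $\sigma^\star$ is the optimum for size $k$.
\end{theorem}

\begin{proof}
Let $H'$ consist of $\alpha+1$ integer translates of $H$, placed far apart so that (a) and (b) still hold. Build the election of Theorem~\ref{thm:gap} from $H'$ with $k=(\alpha+1)t$, and let $T$ be a committee as in the statement. We apply \eqref{eq:gap} to $H'$. If $\tau(H)\le t$, then $\tau(H')\le k$, so $\sigma(T)\le M\sigma^\star\le2M$. Otherwise $\tau(H')\ge(\alpha+1)(t+1)>k+\alpha\ge|T|$, so $\sigma(T)>2M$.
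\end{proof}

\section{$\delta$-Optimal Committees}
\label{sec:delta}

Let $d_v^\star$ be the distance between voter $v$ and the candidate it ranks in position $\sigma^\star$. \citet{ssx} call a size-$k$ committee $T$ \emph{$\delta$-optimal} if $\min_{c\in T}\dist(v,c)\le\delta d_v^\star$ for all voters $v$. Their lower bound for this notion follows from Lemma~\ref{lem:grid} alone.

\begin{theorem}\label{thm:delta}
Fix $d\ge2$ and $1\le\delta<2$. Given $k$ and a Euclidean election in $\mathbb{R}^d$, where $\C$ and $V$ may differ, it is NP-hard to find a $\delta$-optimal committee.
\end{theorem}

\begin{proof}
Let the candidates be the vertices of $H$, let the voters be the midpoints, and set $k=t$. By (a), each voter's top two choices are the endpoints of its edge. Suppose $\tau(H)\le t$. Then $\sigma^\star\le2$, so $d^\star_{p_e}=|e|/2$ for every edge $e$. A $\delta$-optimal committee therefore has a member at distance less than $|e|$ from $p_e$, and by (a) this member is an endpoint of $e$. So the committee is a vertex cover. If $\tau(H)>t$, no size-$k$ committee is a vertex cover. Testing the committee thus decides whether $\tau(H)\le t$.
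\end{proof}

\section{Concluding Remarks}

All four hardness theorems come from one grid drawing of a vertex cover instance. Apart from the two distance bounds in Lemma~\ref{lem:grid}, the proofs need only that a short tail points away from the edges at its vertex.

The different voter sets in Theorems~\ref{thm:hard} and~\ref{thm:gap} are unavoidable unless $\mathrm{P}=\mathrm{NP}$, since \citet{ssx} give a constant-factor approximation in the plane when $\C\subseteq V$. For that case, Theorem~\ref{thm:hard} shows that every factor below $4/3$ is NP-hard to achieve. We do not determine the best possible constant.

\end{document}
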